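# Perfect Bayesian Equilibria in Sequential First-Price Auctions with Two Groups of Bidders: Existence and Polynomial-Time Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sequential first-price auction of Milgrom and Weber with asymmetric bidders. A seller offers $K$ identical units, one per round, to $N>K$ risk-neutral bidders with unit demand and independent private values. Bids are continuous, and each winner and price are announced. The bidders form two groups of arbitrary sizes. Each group has its own continuous, strictly increasing value distribution on an interval starting at zero.

We make two contributions. First, we prove that an exact pure-strategy perfect Bayesian equilibrium exists for all $N$ and $K$. Second, we give a backward-induction algorithm that returns a piecewise-constant $\varepsilon$-perfect Bayesian equilibrium. If the densities are at least $1/\Lambda$, it runs in time polynomial in $N$, $\Lambda$ and $1/\varepsilon$. Both results come from an explicit equilibrium Bellman equation on public beliefs, which we show to be monotone.

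## 1 Introduction

Flowers, fish and timber are often sold one lot at a time to buyers of visibly different strength. The textbook model of such sales has a closed-form equilibrium when all values come from one distribution (Milgrom and Weber 2000). With different distributions, a bidder cares who wins the current unit, because this determines whom she faces next. Each round becomes an auction with externalities and endogenous beliefs, outside the standard existence theorems for first-price auctions.

### 1.1 Equilibrium computation in sequential auctions

Thoma, Bosshard and Seuken (2023) search for perfect Bayesian equilibria (PBEs) by backward induction over public beliefs, using piecewise-constant strategies. They bound the utility loss after the search, since they have no guarantee of existence or convergence. They close by asking for a class of auctions on which such algorithms provably converge.

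Their first benchmark is the symmetric Milgrom–Weber sale with up to five bidders. To speed up computation, they impose monotone bids and neglect the small belief asymmetries caused by tie-breaking.

### 1.2 Our Contribution

We answer their question for first-price sales with two groups of bidders, the sequential version of the classical strong–weak model. We assume no stochastic ordering, log-concavity or common upper endpoint.

First, we replace the search for stage equilibria by an explicit monotone recursion (Section 4). We bound the utility loss of the resulting strategies in advance (Section 5). This gives a fully polynomial approximation scheme when the densities are bounded below (Theorem 2). It also shows that, in this model, both simplifications above are harmless as the grid is refined.

Second, we pass to the limit and obtain an exact pure PBE (Theorem 3). To our knowledge, this is the first existence theorem for the Milgrom–Weber first-price model with asymmetric priors and arbitrary $N$ and $K$.

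We do not prove uniqueness or treat three or more distributions. Our algorithm keeps the backward induction of Thoma et al., but we do not show that their iterated best responses converge.

## 2 Related Work

### 2.1 Analytical Equilibria in Sequential Auctions

Single-round asymmetric auctions are well understood (Lebrun 1999; Maskin and Riley 2000), and two groups are a standard setting for comparative statics (Lebrun 1998). For several rounds, Paes Leme, Syrgkanis and Tardos (2012) prove existence under complete information. Syrgkanis and Tardos (2012) solve a Bayesian example and bound the inefficiency of equilibria without constructing them in general.

The closest existence result we know concerns two first-price auctions, one of which is reserved for eligible bidders (*Should the Set-aside Auction Come First?*, 2026).

### 2.2 Equilibrium Computation

Public-belief dynamic programming for PBEs is due to Ouyang, Tavafoghi and Teneketzis (2017). Pieroth, Kohring and Bichler (2023) learn and verify approximate Nash equilibria of multi-stage auctions, without a guarantee that learning converges. Filos-Ratsikas et al. (2026) study the complexity of symmetric single-round auctions.

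We borrow three standard ideas: the threshold interpretation of payments (Myerson 1981), monotone approximation schemes (Barles and Souganidis 1991), and greedy balancing of vector errors (Blackwell 1956).

## 3 Preliminaries

### 3.1 Formal Model

There are $N$ bidders and $K$ units, with $1\le K<N$. Each bidder belongs to a publicly known group, $A$ or $B$. We write $X,Z,W$ for groups, and $Y$ for the group other than $X$.

Values are independent and private. In group $X$ their distribution function $F_X$ is continuous and strictly increasing on an interval $[0,\bar v_X]\subseteq[0,1]$, with $F_X(0)=0$ and $F_X(\bar v_X)=1$. Its inverse is $v_X$.

In each round, the remaining bidders submit nonnegative real bids. The highest bidder wins a unit, pays her bid and leaves. Ties are broken by index. Only the winner's identity and bid are announced.

Let $n=(n_A,n_B)$ count the remaining bidders, and let $k=n_A+n_B-(N-K)$ be the number of remaining units. We call $n$ *terminal* if $k\le0$. Group $X$ is *present* if $n_X\ge1$. A member of $X$ has
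$$n_Z^X=n_Z-\mathbf 1\{Z=X\}$$
opponents in group $Z$. We write $e_Z$ for the unit vector of group $Z$.

### 3.2 Utility and Equilibrium

A bidder's *cost* is her payment if she wins a unit, and her value $\theta$ if she never does. Her utility is $\theta$ minus her cost.

**Definition 1 ($\varepsilon$-PBE).** Strategies and beliefs form an $\varepsilon$-PBE if beliefs start at the priors, follow Bayes' rule whenever possible, and no type at any history can lower her expected cost by more than $\varepsilon$. A PBE is the case $\varepsilon=0$.

As in Thoma et al., the requirement includes types that the public belief has already excluded.

## 4 Equilibrium Search

### 4.1 Threshold Representation

Think of a round as a descending clock that *calls* the types of the two groups from the top, in some interleaved order. Beliefs are then priors truncated at two cutoffs.

For each group we track a *threshold*: the price at which its highest remaining type is indifferent between buying and waiting. It equals the expected cutoff value of her group when the last unit is sold, if she keeps passing.

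An equilibrium needs two properties. The group being called must have the higher threshold, which is the current price. This price must also fall as the clock runs. The second property is the difficulty. If a sale could lower the thresholds, bidders might prefer to let each other win, and the calling order would not be the order of any bids.

### 4.2 Game Abstraction

Fix $\rho\in(0,1/2]$ and $M=\lceil\rho^{-1}\ln(1/\rho)\rceil$. Let $u_i=(1-\rho)^{M-i}$ for $0\le i\le M$, so that $u_0\le\rho$. Cell $i\ge1$ of a group consists of the quantiles $(u_{i-1},u_i]$, and cell $0$ is $[0,u_0]$. Put
$$x_X(0)=0,\qquad x_X(i)=v_X(u_i)\quad(i\ge1),$$
$$\delta=\max_{X,\,i\ge1}\big(x_X(i)-x_X(i-1)\big),\qquad \sigma=\delta+N\rho .$$
Then $\sigma\to0$ as $\rho\to0$. We assume $\sigma\le1$.

A *state* is a pair $(n,m)$, where $m=(m_A,m_B)$ lists the highest remaining cells. Group $Z$ is *live* if it is present and $m_Z\ge1$. For $m_Z\ge1$, calling the top cell of $Z$ acts on a function $c_X$ by
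$$T_Zc_X(n,m)=\mathbb E\,c_X(n-\xi e_Z,\;m-e_Z),\qquad \xi\sim\mathrm{Bin}(n_Z^X,\rho).$$

**Definition 2 (Threshold table).** For each present $X$, set $c_X(n,m)=x_X(m_X)$ if $n$ is terminal or $m_X=0$. Otherwise set
$$c_X=\max\{T_Xc_X,\;p\},\qquad p=\max_{t\in[0,1]}\ \min_{W\in\{A,B\}}\big[(1-t)\,T_Ac_W+t\,T_Bc_W\big],\tag{1}$$
with $p=0$ unless both groups are live. Let $\pi=\max_Xc_X$, the maximum being over present groups.

This is a recursion on $m_A+m_B$. The right side of (1) is monotone in the earlier entries and is nonexpansive in the supremum norm. The next proposition shows that it solves the equilibrium problem of a single call.

**Proposition 1 (Own group first).** For each present $X$,
$$T_Xc_X\le c_X\ \text{ if }m_X\ge1,\qquad c_X\le T_Yc_X\ \text{ if }m_Y\ge1.\tag{2}$$
At a nonterminal state with a live group, there is a probability vector $w$ on the live groups such that
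$$c_X=\sum_Zw_Z\,T_Zc_X\ \text{ for all present }X,\qquad w_Z>0\ \Rightarrow\ c_Z=\pi.\tag{3}$$

The reason is that the two calling operators commute. This is where we use that there are only two groups.

**Proposition 2 (Monotonicity).** For each present $X$:

(a) $0\le c_X(n,m)\le x_X(m_X)$.

(b) For $0\le j\le m_Z$,
$$0\le c_X(n,m)-c_X(n,m-je_Z)\le\max_{j\le i\le m_Z}\big(x_Z(i)-x_Z(i-j)\big).$$

(c) If $n_Z^X\ge1$, then $c_X(n,m)\le c_X(n-e_Z,m)$.

By (b), the price never rises along any calling order. By (c), a sale never lowers a threshold. All proofs are in Appendix A.

### 4.3 A Recursive PBE Algorithm

Sealed bids need a deterministic calling order, so we round the lotteries in (3). Let $d^Z(n,m)$ be the vector with entries $T_Zc_X-c_X$, indexed by the present groups $X$.

**Algorithm 1.** Compute the table. Then do the following at each nonterminal state $(n,m)$, in increasing order of $k$.

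1. **Calling order.** Start from $m^0=m$ and $E_0=0$. While some group is live at $m^t$, choose a live $Z_t$ such that
$$c_{Z_t}(n,m^t)\ge\pi(n,m^t)-\rho,\qquad\langle E_t,d^{Z_t}(n,m^t)\rangle\le\rho/M.$$
Set $m^{t+1}=m^t-e_{Z_t}$ and $E_{t+1}=E_t+d^{Z_t}(n,m^t)$. This ends after $J\le2M$ steps.

2. **Bids.** Write $\pi_t=\pi(n,m^t)$. Choose $b_0>\dots>b_J=0$ with $|b_t-\pi_t|\le2\rho$. The cell called at step $t$ bids $b_t$, and cell $0$ bids zero.

3. **Transitions.** The *index* of a bid $b$ is the least $t$ with $b_t\le b$. If a member of $Z$ wins with a bid of index $t$, the next state is $(n-e_Z,m^t)$.

4. **Excluded types.** For a member of $X$, define
$$\lambda_t=1-(1-\rho)^{n^X_{Z_t}},\qquad H_t=\prod_{r<t}(1-\lambda_r),\qquad Q_t(f)=H_t\pi_t+\sum_{r<t}H_r\lambda_rf_r,$$
omitting terms with $\lambda_r=0$. For each grid value $\theta$, let
$$V_X(\theta,n,m)=\min_tQ_t(f),\qquad f_r=V_X(\theta,n-e_{Z_r},m^r),$$
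with $V_X=\theta$ at terminal states. A cell $i>m_X$ takes $\theta=x_X(i)$ and a $t$ that is optimal to within $\rho$. It submits a bid of index $t$ in $(b_t,b_t+\rho)$.

Play starts from $m=(M,M)$. Beliefs are the exact Bayesian posteriors.

Step 1 is feasible by (3). Step 2 is feasible by Proposition 2(b) and $\pi_J=0$. The tolerances leave room for finite precision.

**Lemma 1 (Balancing).** Every calling order chosen in Step 1 satisfies $\|E_t\|_2\le4\sqrt\sigma$ for all $t$.

## 5 Equilibrium Verification

### 5.1 Decomposing the Utility Loss

We reduce verification to one number per bidder and history. Consider a pure profile with Bayesian beliefs. Assign to each remaining bidder $i$ at history $h$ a number $c_i(h)$ and a cutoff $\bar\theta_i(h)$. Cutoffs are nonincreasing along histories.

Let $\omega$ be the highest opposing bid together with its owner. Let $h\omega$ be the history after $\omega$ wins, which does not depend on $i$'s losing bid. Write $\beta_i(\theta)$ for her bid at $h$, and define
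$$R_i(b)=\mathbb E\big[b\,\mathbf 1\{b\text{ beats }\omega\}+c_i(h\omega)\,\mathbf 1\{b\text{ loses to }\omega\}\big].$$

**Theorem 1 (Decomposition).** Suppose that, for some $\kappa\ge0$ and all $i$ and $h$:

- **(V1)** If no unit remains, then $|c_i(h)-\bar\theta_i(h)|\le\kappa$.
- **(V2)** If a unit remains, then $R_i(b)\ge c_i(h)-\kappa$ for all $b$, and $R_i(\beta_i(\theta))\le c_i(h)+\kappa$ for all $\theta\le\bar\theta_i(h)$.
- **(V3)** For $\theta\le\bar\theta_i(h)$ and almost every $\omega$, we have $\theta\le\bar\theta_i(h\omega)$ if $\beta_i(\theta)$ loses, and $\theta\ge\bar\theta_i(h\omega)-\kappa$ if it wins.

Then, with $k$ units left, each type $\theta\le\bar\theta_i(h)$ has utility loss at most $(2k+2)\kappa$.

### 5.2 A Guarantee Before the Search

**Theorem 2 (Approximation).** In the two-group model of Section 3, Algorithm 1 returns a pure, piecewise-constant $40K\sqrt\sigma$-PBE.

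Suppose also that both distributions have densities at least $1/\Lambda$ on their supports, and that $v_A,v_B$ can be evaluated to any requested precision by an oracle. Then, for $\varepsilon\in(0,1]$, an $\varepsilon$-PBE can be computed in time polynomial in $N$, $\Lambda$ and $1/\varepsilon$.

The loss is measured against all real bids and all multi-round deviations in the original auction.

## 6 Exact Equilibria

As $\rho\to0$, the tables converge along a subsequence to continuous functions $c_X(n,q)$, where $q\in(0,1]^2$ lists the quantile cutoffs. We keep the notation $\pi=\max_Xc_X$. For $n_Z^X\ge1$, put
$$g_{XZ}(n,q)=c_X(n-e_Z,q)-c_X(n,q)\ge0.$$

**Definition 3 (Admissible path).** Fix a nonterminal $n$. A path $q(\tau)$, $\tau\ge0$, is *admissible* if $\ln q$ is Lipschitz and the following hold.

- The rates $w_Z=-(\ln q_Z)'$ form a probability vector on the present groups, almost everywhere.
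- For each present $X$, the function $c_X(n,q(\tau))$ is locally absolutely continuous, and almost everywhere
$$\frac{d}{d\tau}c_X=-\sum_Zn_Z^Xw_Z\,g_{XZ},\qquad w_X(\pi-c_X)=0.\tag{4}$$

**Proposition 3 (Limit paths).** An admissible path starts at every $q\in(0,1]^2$. It can be chosen as a Borel function of $q$.

An exact equilibrium needs more than a nonincreasing price. A flat stretch would pool types and change the beliefs. The next result excludes this.

**Proposition 4 (No pooling at positive bids).** Along every admissible path, $\pi(\tau)=\pi(n,q(\tau))$ is strictly decreasing and tends to zero. Moreover, every bidder has an opponent in a group $Z$ with $q_Z(\infty)=0$.

A member of $X$ with quantile $u\le q_X$ now bids
$$\pi(\tau_X(u)),\qquad\tau_X(u)=\sup\{\tau:q_X(\tau)\ge u\},\qquad\pi(\infty)=0.\tag{5}$$

**Theorem 3 (Existence).** For all $1\le K<N$, every two-group auction of Section 3 has a pure-strategy PBE with these properties:

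- Beliefs are truncations of the priors.
- Bids depend only on the bidder's group, her value and the public state $(n,q)$.
- On the support of the beliefs, bids are given by (5). They are nondecreasing in value, and strictly increasing where positive.

With a single group, $c_X$ is the expected $k$-th highest opposing value below the cutoff. Formula (5) is then the Milgrom–Weber equilibrium.

## 7 Conclusion

With two groups of unit-demand bidders, the sequential first-price auction has a monotone equilibrium Bellman equation. This yields an exact pure PBE and, for densities bounded below, a polynomial-time approximation scheme.

The main open case is that of three or more distributions. A lottery satisfying (3) still exists there, by Nash's theorem for symmetric games. We do not know whether it can be chosen so that prices fall along the clock.

## References

- Aliprantis, C. D., and Border, K. C. 2006. *Infinite Dimensional Analysis*, 3rd ed. Springer.
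- Barles, G., and Souganidis, P. E. 1991. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis* 4.
- Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6.
- Filos-Ratsikas, A., Giannakopoulos, Y., Hollender, A., and Kokkalis, C. 2026. Settling the complexity of equilibrium computation in symmetric first-price auctions. arXiv:2603.24317.
- Lebrun, B. 1998. Comparative statics in first price auctions. *Games and Economic Behavior* 25.
- Lebrun, B. 1999. First price auctions in the asymmetric N bidder case. *International Economic Review* 40.
- Maskin, E., and Riley, J. 2000. Asymmetric auctions. *Review of Economic Studies* 67.
- Milgrom, P., and Weber, R. 2000. A theory of auctions and competitive bidding, II. In *The Economic Theory of Auctions*. Edward Elgar.
- Myerson, R. 1981. Optimal auction design. *Mathematics of Operations Research* 6.
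- Ouyang, Y., Tavafoghi, H., and Teneketzis, D. 2017. Dynamic games with asymmetric information: Common information based perfect Bayesian equilibria and sequential decomposition. *IEEE Transactions on Automatic Control* 62.
- Paes Leme, R., Syrgkanis, V., and Tardos, É. 2012. Sequential auctions and externalities. *SODA*.
- Pieroth, F. R., Kohring, N., and Bichler, M. 2023. Equilibrium computation in multi-stage auctions and contests. arXiv:2312.11751.
- *Should the Set-aside Auction Come First?* 2026. arXiv:2612.19576.
- Syrgkanis, V., and Tardos, É. 2012. Bayesian sequential auctions. *EC*.
- Thoma, V., Bosshard, V., and Seuken, S. 2023. Computing perfect Bayesian equilibria in sequential auctions with verification. arXiv:2312.04516.

## Appendix A: Proofs

When both groups are live, (1) gives
$$p\le\max_WT_Wc_X\quad\text{for each }X.\tag{6}$$
Induction then gives Proposition 2(a), which we use throughout.

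### Proof of Proposition 1

The first inequality in (2) holds by (1). At terminal states it holds because $x_X$ is increasing.

We prove the second by induction on $m_A+m_B$. It is an equality if $n$ is terminal or $m_X=0$. Otherwise,
$$T_Xc_X\le T_XT_Yc_X=T_YT_Xc_X\le T_Yc_X.$$
The first step is the induction hypothesis at $m-e_X$. The equality holds because the operators act on different coordinates. The last step is the first inequality of (2) at $m-e_Y$. By (6), also $p\le T_Yc_X$. Hence $c_X\le T_Yc_X$.

For (3), suppose first that only $X$ is live. Then $c_X=T_Xc_X$, and $c_Y=T_Xc_Y=0$ if $Y$ is present. So $w_X=1$ works.

If both groups are live, put $\phi_W(t)=(1-t)T_Ac_W+tT_Bc_W$. By (2), $\phi_A$ is nondecreasing and $\phi_B$ is nonincreasing. There are three cases.

- If $\phi_A(0)\ge\phi_B(0)$, then $p=\phi_B(0)$ and $(c_A,c_B)=(\phi_A(0),\phi_B(0))$. Take $w_A=1$.
- If $\phi_A(1)\le\phi_B(1)$, take $w_B=1$ by symmetry.
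- Otherwise the lines cross at some $t$, and $c_A=c_B=p=\phi_A(t)=\phi_B(t)$. Take $w_B=t$. ∎

### Proof of Proposition 2

For (b) and (c) we induct on $m_A+m_B$. Both are immediate if $n$ is terminal or $m_X=0$.

**(b)** Let $j\ge1$ and $m'=m-je_Z$, and let $\Delta$ be the claimed bound.

If $m'_Z\ge1$, the same groups are live at $m$ and $m'$. By induction, each input to (1) at $m$ exceeds the corresponding input at $m'$ by an amount in $[0,\Delta]$. The same then holds for the output.

If $m'_Z=0$, then $x_Z(m_Z)\le\Delta$. For $X=Z$, the claim follows from (a). For $X\ne Z$, we have $c_X(n,m')=T_Xc_X(n,m')$, and (6) gives $0\le p(n,m)\le\Delta$. The induction hypothesis applied to $T_Xc_X$ finishes the proof.

**(c)** If $n-e_Z$ is terminal, use (a). Otherwise, fix $W$ with $m_W\ge1$. Couple the binomial removals at $n$ and $n-e_Z$ by distinguishing one opponent in $Z$. The resulting count vectors are either equal or differ by that opponent. By induction,
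$$T_Wc_X(n,m)\le T_Wc_X(n-e_Z,m).\tag{7}$$
If the same groups are present in $n$ and $n-e_Z$, then (7) holds for each of them. Monotonicity of (1) gives the claim.

Otherwise $Z=Y$ and $n_Y=1$. By (1), (6) and (7),
$$c_X(n,m)\le\max_{W:\,m_W\ge1}T_Wc_X(n-e_Y,m).$$
The term $W=X$ equals $c_X(n-e_Y,m)$. The term $W=Y$ equals $c_X(n-e_Y,m-e_Y)$, which is no larger by (b). ∎

### Proof of Lemma 1

Write
$$d_X^Z=\big[T_Zc_X(n,m)-c_X(n,m-e_Z)\big]-\big[c_X(n,m)-c_X(n,m-e_Z)\big].\tag{8}$$
By Proposition 2, the first bracket lies in $[0,N\rho]$ and the second in $[0,\delta]$. Hence $|d_X^Z|\le\sigma$.

Along a calling order, the second brackets telescope to at most $1$. Over the first $t$ steps, the first brackets therefore sum to at most $1+|E_{t,X}|$. So $\sum_{r<t}|d_X^{Z_r}|\le2+|E_{t,X}|$. Expanding the square gives
$$\|E_t\|_2^2\le2t\rho/M+\sigma\big(4+2\|E_t\|_2\big)\le8\sigma+2\sigma\|E_t\|_2.$$
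Thus $\|E_t\|_2\le\sigma+\sqrt{\sigma^2+8\sigma}\le4\sqrt\sigma$. ∎

### Proof of Theorem 1

Fix $i$ and $\theta$, and drop the index $i$. Let $D(h)$ be the expected cost of following the profile, and $D'(h)$ that of an arbitrary strategy. Induction on $k$ gives
$$D(h)\le c(h)+(k+1)\kappa\qquad\text{if }\theta\le\bar\theta(h),\tag{9}$$
$$D'(h)\ge c(h)-(\bar\theta(h)-\theta)^+-(k+1)\kappa.\tag{10}$$
For $k=0$, both follow from (V1). The step for (9) uses (V2) and the first part of (V3). The step for (10) uses (V2) and the fact that cutoffs do not increase.

Now let $\theta\le\bar\theta(h)$, and let the deviation start with the bid $b$. Then
$$\begin{aligned}D(h)-D'(h)={}&R(\beta(\theta))-R(b)\\&+\mathbb E\big[\mathbf 1\{\beta(\theta)\text{ loses}\}(D-c)(h\omega)-\mathbf 1\{b\text{ loses}\}(D'-c)(h\omega)\big].\end{aligned}$$
The first difference is at most $2\kappa$. The integrand vanishes if both bids win. In the other cases, (V3) gives these bounds:

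- If both bids lose, it is at most $2k\kappa$, by induction.
- If only $\beta(\theta)$ loses, it is at most $k\kappa$, by (9).
- If only $b$ loses, it is at most $(k+1)\kappa$, by (10).

The total is at most $(2k+2)\kappa$. ∎

### Proof of Theorem 2

**Beliefs.** After a winning bid of index $t$, a loser in group $X$ cannot lie above cell $m_X^t$. All her cells up to $m_X^t$ lose to that bid, except possibly the top one if it ties. Cell $0$ always loses, so Bayes' rule always applies.

By induction, each posterior at state $(n,m)$ is the prior truncated at cell $m_X$ or $m_X-1$. The joint posterior is therefore within total variation distance $N\rho$ of the *nominal* belief, which truncates every member of $X$ at $m_X$.

**One round.** Fix a member of $X$. Charge her $b$ if she wins with bid $b$. Charge her $f_r\in[0,1]$ if she loses to the cell called at step $r$, and some amount in $[0,1]$ if she loses to a zero bid. Let $b$ have index $t$. We claim:

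(i) Her expected charge is at least $Q_t(f)-4\sigma$.

(ii) It is at most $Q_t(f)+4\sigma$ if $b\le b_t+\rho$, provided that $b>0$ or that losing to a zero bid is free.

Consider the variable that equals $f_r$ if the highest opponent is called at a step $r<t$, and $\pi_t$ otherwise. It takes values in $[0,1]$ and has nominal expectation $Q_t(f)$. Its true expectation differs by at most $N\rho$.

The charge equals this variable when $r<t$. Otherwise she wins and pays $b$, unless she loses a tie at $b_t$. For $t<J$, such a tie has probability at most $N\rho$. For $t=J$, we have $\pi_t=0$ and the proviso in (ii) applies. The errors total at most $3\rho+2N\rho\le4\sigma$, which proves both claims.

**Thresholds.** Take $f_r=c_X(n-e_{Z_r},m^r)$ and put
$$L_t=H_tc_X(n,m^t)+\sum_{r<t}H_r\lambda_rf_r.$$
By the definition of $T_Z$,
$$L_{t+1}-L_t=H_t\big(d_X^{Z_t}(n,m^t)+\lambda_t\zeta_t\big),$$
where
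$$\zeta_t=f_t-\mathbb E\big[c_X(n-\xi e_{Z_t},m^{t+1})\mid\xi\ge1\big].$$
Proposition 2(b) and $\Pr(\xi\ge2\mid\xi\ge1)\le N\rho$ give $|\zeta_t|\le\sigma$. Also $\sum_tH_t\lambda_t\le1$.

Summation by parts writes $\sum_{r<t}H_r(E_{r+1}-E_r)$ as a convex combination of $E_1,\dots,E_t$. Lemma 1 therefore gives
$$|L_t-c_X(n,m)|\le5\sqrt\sigma.$$
Moreover, $Q_t(f)\ge L_t$ always, and $Q_t(f)\le L_t+\rho$ if $t=J$ or $Z_t=X$.

**Types up to the cutoff.** Apply Theorem 1 with $c_i=c_X(n,m)$, $\bar\theta_i=v_X(u_{m_X})$ and $\kappa=10\sqrt\sigma$.

Condition (V1) holds because $v_X(u_0)\le\delta$. Condition (V2) follows from (i), (ii) and the bounds on $L_t$. Losing to a zero bid is free here, since the next state has $m_X=0$.

For (V3), suppose the highest opponent is called at step $r$, with $r=J$ for cell $0$. A type who loses lies in a cell at most $m_X^r$. A type who wins lies in a cell at least $m_X^r$, and every cell has value width at most $\delta$. So (V3) holds, and the loss is at most $(2K+2)\kappa\le40K\sqrt\sigma$.

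**Types above the cutoff.** Such a type stays above all later cutoffs. Let $\theta$ be the grid value of her cell. By (i) and induction on $k$, every strategy costs type $\theta$ at least $V_X-4k\sigma$. By (ii), Step 4 costs it at most $V_X+k(4\sigma+\rho)$.

The cost of a fixed strategy is 1-Lipschitz in the value. Her loss is therefore at most $K(8\sigma+\rho)+2\delta\le11K\sigma$.

**Running time.** The density bound makes $v_X$ $\Lambda$-Lipschitz, so $\sigma\le(2\Lambda+N)\rho$. Take $1/\rho=\lceil1600K^2(2\Lambda+N)/\varepsilon^2\rceil$. There are $O(N^2M^2)$ states, and Algorithm 1 uses $O(N^3M^4)$ arithmetic operations.

Since (1) is nonexpansive, rounding errors add at most linearly over its $2M$ levels. The table can thus be computed to a sufficiently small constant multiple of $\rho/M^2$ using numbers of polynomial length.

This accuracy suffices for Step 1, because by (3) some group meets both conditions with zero tolerance. For Step 2, take running minima of the approximate prices and add small decreasing increments. The recursion in Step 4 is also nonexpansive, so it can be rounded in the same way. ∎

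### Proof of Proposition 3

**Limit thresholds.** Evaluate each table at the cells containing $q$. Let $\psi$ be a common modulus of continuity of $v_A$ and $v_B$. By Proposition 2(b), changing $\ln q_Z$ by $s$ changes an entry by at most $\psi(|s|+2\rho)$.

By Arzelà–Ascoli, the tables converge locally uniformly along a subsequence. The limits are continuous and nondecreasing in $q$. They satisfy $g_{XZ}\ge0$ and $0\le c_X\le v_X(q_X)$, with $c_X=v_X(q_X)$ at terminal states.

We record two more properties for later use. The first bracket in (8) equals $\rho(n_Z^Xg_{XZ}+o(1))$, locally uniformly. Summing (2) along coordinate segments gives, for nonterminal $n$,
$$c_X(n,q)-c_X(n,q')\ge(n_X-1)\int_{q'_X}^{q_X}g_{XX}\,\frac{du}{u}\qquad(q'_X<q_X,\ q'_Y=q_Y),\tag{11}$$
$$c_X(n,q)-c_X(n,q')\le n_Y\int_{q'_Y}^{q_Y}g_{XY}\,\frac{du}{u}\qquad(q'_Y<q_Y,\ q'_X=q_X).\tag{12}$$

Let $\mu_k(q_X)$ be the expected $k$-th highest of $n_X-1$ draws from $F_X$ truncated at quantile $q_X$. Set $\mu_k=0$ for $k\ge n_X$, and $\mu_0=v_X(q_X)$. If $Y$ is not live, the recursion is $c_X=T_Xc_X$, which computes $\mu_k$ to within $\delta$. Proposition 2(b) with $j=m_Y$ then gives
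$$0\le c_X(n,q)-\mu_k(q_X)\le v_Y(q_Y).\tag{13}$$
If $Y$ is absent, then $c_X=\mu_k$.

**Limit paths.** Start a calling order at the cells containing $q$. Give each step duration $-\ln(1-\rho)$, and interpolate the logarithms of the cutoffs linearly. These paths are 1-Lipschitz. On any bounded time interval they avoid cell $0$ once $\rho$ is small. So a subsequence converges locally uniformly, and the rates converge weakly.

Summing (8) and using Lemma 1 gives the integral form of the first equation in (4). On a compact interval where $c_X<\pi$ in the limit, Step 1 does not call $X$ for small $\rho$. This gives the second equation.

Both conditions in (4), in integral form, are preserved under locally uniform limits of paths. The admissible paths from $q$ therefore form a nonempty compact set that is upper hemicontinuous in $q$. Such a correspondence into a Polish space has a Borel selection, by the Kuratowski–Ryll-Nardzewski theorem (Aliprantis and Border 2006, Chapter 18). ∎

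### Proof of Proposition 4

We first prove four facts about the limit thresholds.

**Fact 1: $\pi>0$ whenever $k\ge0$.** This holds for $k=0$. Suppose $\pi(n,q)=0$ with $k\ge1$. All thresholds then vanish along an admissible path from $q$.

Some group $Z$ moves on a set of positive measure. By (4), at almost every such time $c_X(n-e_Z,\cdot)=0$ for every $X$ present in $n-e_Z$. This contradicts the claim for $k-1$.

**Fact 2: if $k\ge1$, both groups are present and $c_X(n,q)>0$, then $g_{XY}(n,q)>0$.** Suppose $g_{XY}(n,q)=0$. Lower $q_Y$ to obtain $q'$. By monotonicity and (12),
$$0\le g_{XY}(n,q')\le c_X(n,q)-c_X(n,q')\le n_Y\int_{q'_Y}^{q_Y}g_{XY}\,\frac{du}{u}.$$
By Gronwall's inequality, $g_{XY}$ vanishes on the whole segment and $c_X$ is constant on it.

Let $q'_Y\to0$ and apply (13) to $n$ and to $n-e_Y$. This gives $\mu_k(q_X)=\mu_{k-1}(q_X)=c_X(n,q)>0$. But $\mu_k>0$ requires $k<n_X$, and then $\mu_k<\mu_{k-1}$. This is a contradiction.

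**Fact 3: if $1\le n_X\le k$, then $Y$ is present and $c_Y\ge c_X$.** Presence follows from $n_A+n_B>k$. We induct on $n_X$. Suppose $c_X>c_Y$ at the start of an admissible path. While this lasts, only $X$ moves, and
$$(c_X-c_Y)'=n_Xg_{YX}-(n_X-1)g_{XX}.$$
This is nonnegative if $n_X=1$. If $n_X\ge2$, the induction hypothesis at $n-e_X$ and $c_X(n,\cdot)>c_Y(n,\cdot)$ give $g_{YX}\ge g_{XX}\ge0$. So it is again nonnegative.

The gap therefore never shrinks, and $X$ moves forever. Then $c_X\le v_X(q_X)\to0$, a contradiction.

**Fact 4: if $n_X>k\ge0$, then $c_X$ is strictly increasing in $q_X$.** This holds for $k=0$. For $k\ge1$, suppose $c_X(n,\cdot)$ is constant on an interval of $q_X$. Since $n_X\ge2$, (11) gives $g_{XX}=0$ there. So $c_X(n-e_X,\cdot)$ is constant there too, contradicting the claim for $k-1$.

**Strict decrease.** Suppose $\pi(\tau)$ is constant on $[\tau_1,\tau_2]$ with $\tau_1<\tau_2$. Choose $X$ with $c_X=\pi$ at $\tau_2$. By monotonicity and Fact 1, $c_X=\pi>0$ on the whole interval.

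By (4) and Fact 2, $Y$ does not move there. Thus $X$ moves while $c_X$ stays constant, and Fact 4 gives $n_X\le k$. By Fact 3, $c_Y=\pi$ on the interval as well. Now (4) and Fact 2, applied to $Y$, show that $X$ does not move either. This is a contradiction.

**Limit.** Suppose $\pi(\tau)\ge\eta>0$ for all $\tau$. A group $Z$ then moves only while $v_Z(q_Z)\ge c_Z\ge\eta$. Both cutoffs stay bounded away from zero, contradicting $w_A+w_B=1$.

**Opponents.** Some present group $X$ has $q_X(\infty)=0$. If $n_X\ge2$, every bidder has an opponent in $X$.

If $n_X=1$, it suffices to show that $q_Y(\infty)=0$. Suppose not. In $n-e_X$ only $Y$ is present and $n_Y>k-1$. By (13) and $\pi(\tau)\to0$, the gain $g_{YX}$ has a positive limit. Since $\int_0^\infty w_X\,d\tau=\infty$, equation (4) would make $c_Y$ negative, which is impossible. ∎

### Proof of Theorem 3

**Strategies and beliefs.** At each state $(n,q)$, take the Borel selection from Proposition 3 and use the bids (5). Play starts from $q=(1,1)$.

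By Proposition 4, a quantile $u\le q_X$ bids at most $\pi(\tau)$ exactly when $u\le q_X(\tau)$. Bids are strictly increasing where positive. Each bidder also has an opponent whose bid is almost surely positive. Hence the highest opposing bid is always atomless.

Suppose a member of $Z$ wins at a price $b>0$. Let $\tau$ solve $\pi(\tau)=\min\{b,\pi(0)\}$. Bayes' rule gives the next state $(n-e_Z,q(\tau))$. A zero price has probability zero, even after a unilateral deviation. After a zero price we leave $q$ unchanged.

**Types up to the cutoff.** Fix a member of $X$. She wins with the bid $\pi(\tau)$ with probability
$$H(\tau)=\prod_Z\big(q_Z(\tau)/q_Z(0)\big)^{n_Z^X},$$
and $H(\infty)=0$. By (4), the function
$$H(\tau)\,c_X(n,q(\tau))+\int_0^\tau H(s)\sum_Zn_Z^Xw_Z(s)\,c_X(n-e_Z,q(s))\,ds$$
has derivative zero. With $c_i=c_X(n,q)$, it follows that
$$R_i(\pi(\tau))=c_X(n,q)+H(\tau)\big[\pi(\tau)-c_X(n,q(\tau))\big],\qquad R_i(0)=c_X(n,q).$$
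For $b>\pi(0)$, we have $R_i(b)=b\ge c_X(n,q)$.

The bracket is nonnegative. It vanishes at every finite $\tau_X(u)$, because $X$ moves in every right neighborhood of that time. So (V2) holds with $\kappa=0$.

Take $\bar\theta_i=v_X(q_X)$. Condition (V1) holds exactly. For (V3), a type $u$ that loses to the bid $\pi(\tau)$ has $u\le q_X(\tau)$, and one that beats it has $u\ge q_X(\tau)$. By Theorem 1, every type up to the cutoff has zero utility loss.

**Types above the cutoff.** These types have probability zero under the current belief and all later ones. Their bids therefore affect nobody else's incentives. We give them best responses by backward induction on $k$.

Given the optimal continuation cost, the expected cost of a bid is Borel in $(\theta,q)$. It is continuous in $b\in[0,1]$, because the highest opposing bid is atomless. Bids above $1$ are never better. The measurable maximum theorem (Aliprantis and Border 2006, Chapter 18) gives a Borel minimizer and a Borel minimum, which completes the induction.

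Every type is thus sequentially rational at every history, and the profile is a PBE. ∎
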